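# Integral Multicommodity Flows Over Time in Trees: A Square-Root Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest multicommodity flows over time can be found by linear programming, but the integral problem, which includes store-and-forward packet routing, is NP-hard even in trees. We ask how far apart the two optimal time horizons can be. We assume integer data, one source and one sink per commodity, and unlimited storage at nodes. A tree edge may carry a separate arc in each direction.

If the transit times in a tree are positive and the fractional optimum is $T$, then an integral flow with time horizon $T+O(\sqrt T\log^3T)$ exists, whatever the size of the tree. For packet routing in trees this gives makespan $\mathrm{OPT}+O(\sqrt{\mathrm{OPT}}\log^3\mathrm{OPT})$ in polynomial time; the best earlier guarantee known to us is a factor of 2. The exponent $1/2$ is optimal in two senses. There are trees with gap at least $\sqrt T/4$, and for every fixed $\epsilon>0$ it is NP-hard to achieve additive error $\mathrm{OPT}^{1/2-\epsilon}$. In networks with uniform path-lengths, which generalize one-way trees, the gap can be linear in $T$.

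**Keywords:** flow over time, packet routing, tree, integrality gap, discrepancy, approximation algorithm

## 1 Introduction

Flows over time treat traffic as a fluid, although vehicles and data packets are indivisible. A fluid solution is a good guide only if indivisible units can keep up with it. Hall, Hippler, and Skutella [9] show that the fractional multicommodity problem is polynomially solvable in networks with *uniform path-lengths*. These are the networks whose transit times are differences of node potentials, and they include all one-way trees. They also remark that the integral problem is NP-hard in trees. This leaves a quantitative question: *how much time does integrality cost in these networks?*

**The Model.** Arcs have integer capacities and transit times. Every commodity has one source, one sink, and an integer demand, and flow may be stored at every node. A flow over time is *integral* if its rates are integers and change only at integer times. We write $T_f$ and $T_I$ for the least integer time horizons of a fractional and of an integral solution.

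A *tree network* arises from an undirected tree by replacing every edge by one arc or by two opposite arcs. Opposite arcs have their own capacities and transit times. If there are no opposite arcs, the tree is *one-way*. *Packet routing* is the integral problem in which all capacities, transit times, and demands equal 1; its optimal makespan is $\mathrm{OPT}=T_I-1$.

**Results from the Literature.** Leighton, Maggs, and Rao [12] route packets along given paths in $O(C+D)$ steps, where $C$ is the congestion and $D$ the dilation. Srinivasan and Teo [17] extend the resulting constant-factor approximation to a free choice of paths. Rothvoß [15] shows that $(1+\epsilon)(C+D)$ steps can be necessary, for some constant $\epsilon>0$.

For trees, Peis, Skutella, and Wiese [14] give 2-approximation algorithms, show that $C+D-1$ steps suffice in one-way trees, and prove APX-hardness. We know of no better ratio for trees, even asymptotically.

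Schedules of length $(1+o(1))\mathrm{OPT}$ are known when the congestion is much larger than the dilation; see Scheideler [16]. Bertsimas and Gamarnik [5] round a fluid relaxation with additive error $O(\sqrt C)$, where the constant depends on the network. Neither result gives asymptotic optimality when $C$ and $D$ are comparable. Static multicommodity flows in trees can be rounded with a constant additive capacity violation; see Könemann, Parekh, and Pritchard [11].

**Contribution of this Paper.** We determine the worst-case value of $T_I-T_f$ in trees up to a polylogarithmic factor. Table 1 gives an overview.

**Table 1.** Worst-case value of $T_I-T_f$ with storage. Here $T=T_f$, and $h$ is the largest number of arcs on a source-sink path. Entries marked ‘*’ are proved in this paper.

| network | upper bound | lower bound |
|---|---|---|
| tree, positive transit times | $O(\sqrt T\log^3T)$ * | $\sqrt T/4$ * |
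| tree, nonnegative transit times | $O(\sqrt T\log h\log^2T)$ * | $\sqrt T/4$ * |
| uniform path-lengths, unit capacities and transit times | $O(T)$ [12, 17] | $\Omega(T)$ * |

In Section 3 we show that a fractional flow in a tree can be made integral *without changing the time horizon*, at the price of polylogarithmic additional capacity. The difficulty is that a packet may wait at many nodes, so rounding its whole trajectory affects many unrelated constraints. We round only the times at which it passes $O(\log h)$ checkpoints. A greedy rule then reconstructs the motion between the checkpoints. In Section 4 we exchange the additional capacity for additional time.

In Section 5 we give a construction that turns one rounding obstruction on a path into a delay of $g$ within time $O(g^2)$. It yields both the lower bound on the gap and the hardness of approximation. Section 6 shows that uniform path-lengths alone do not give a sublinear gap.

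Several ingredients are borrowed. Potentials as clocks, and the analysis of a priority rule through its sets of highest priority, come from [9]. Condensing time is due to Fleischer and Skutella [6], and schedules are obtained from path colorings in [14]. Our use of dyadic intervals follows Beck [3]. Bansal, Rohwedder, and Svensson [1] use discrepancy to round time-indexed scheduling programs.

## 2 Preliminaries

The network $G=(V,E)$ has $n$ nodes, integer capacities $u_e\ge1$, and integer transit times $\tau_e\ge0$. We split the demands into $N$ *packets* of size one. Since cycles can be replaced by waiting, every packet travels on a simple path. In a tree this path is unique and is called its *route*. Let $N_e$ be the number of routes containing arc $e$, and let $h$ be the largest number of arcs on a route. Inside $O(\cdot)$ we read $\log x$ as $\max\{1,\log_2x\}$.

**Schedules.** A *trajectory* on a path $e_1,\dots,e_\ell$ is a sequence of integer entry times $\theta_1,\dots,\theta_\ell\ge0$ with $\theta_j+\tau_{e_j}\le\theta_{j+1}$. It has horizon $T$ if $\theta_\ell+\tau_{e_\ell}\le T-1$.

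A *fractional schedule* gives every packet a probability distribution on its trajectories. An *integral schedule* gives it a single trajectory. The *load* of $e$ at time $\theta$ is the expected number of packets entering $e$ at time $\theta$. A schedule is *feasible* if no load exceeds the capacity.

Feasible schedules are path decompositions of flows in the time-expanded network. For integer $T$ they therefore correspond to flows over time with horizon $T$ [7, 8]. In particular, $T_f$ is the optimal continuous time horizon, rounded up. An optimal fractional schedule can be computed in time polynomial in the input size, $N$, and $T_f$.

**Jobs and Timetables.** Suppose that transit times are differences of node potentials. Subtracting the potential of the tail from each entry time turns a trajectory into a nondecreasing sequence. We call its entries *slots*.

A *job* is a nonempty directed path together with a *window* $[\alpha,\beta]$ of integer slots. A *timetable* for the job assigns slots from the window to the arcs of the path, in nondecreasing order.

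**Rounding.** A *dyadic interval* is a set $\{j2^\lambda,\dots,(j+1)2^\lambda-1\}$ with integers $j,\lambda\ge0$. Every finite interval of nonnegative integers is the disjoint union of its maximal dyadic subintervals, and at most two of these have any given length.

The next lemma is a version of the theorems of Beck and Fiala [4] and Karp et al. [10].

**Lemma 1.** *Let a finite set $Q$ be partitioned into groups, and let $z\in[0,1]^Q$ sum to 1 on every group. Let $\mathcal S$ be a family of subsets of $Q$ such that every element lies in at most $t\ge1$ of them. In polynomial time one can find a set $\hat Q$ with one element from each group such that $|\hat Q\cap S|\le z(S)+t$ for all $S\in\mathcal S$.*

*Proof.* Call $q$ *floating* if $0<z_q<1$. We change only floating coordinates. Discard a set $S$ for good as soon as the sum of $1-z_q$ over its floating elements is at most $t$. From then on, $z(S)$ can grow by at most $t$.

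Suppose that $F>0$ elements float and that they lie in $\gamma$ groups. The sum of $1-z_q$ over these elements is $F-\gamma>0$. Hence fewer than $F-\gamma$ sets remain. Consider the polytope of vectors in $[0,1]^Q$ that agree with $z$ on the non-floating coordinates and have the same sums on all groups and all remaining sets. Its vertices have fewer than $F$ floating coordinates. Replace $z$ by a vertex and repeat. □

## 3 Rounding with Additional Capacity

We first treat jobs that all end at the root of an in-tree. The following lemma says that a subset of these jobs can be scheduled whenever its windows are distributed roughly like those of a fractional solution. The given timetables of the selected jobs play no role.

**Lemma 2.** *Let $Q$ be a set of jobs in an in-tree. Job $q$ has a path $P_q$ ending at the root, a window $[\alpha_q,\beta_q]$ with $\alpha_q\ge0$, a weight $z_q\ge0$, and a timetable. Let $f(e,i)$ be the total weight of the jobs that use arc $e$ in slot $i$, and put*

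$$Q(e,i,x):=\{q\in Q\mid e\in P_q,\ \alpha_q=i,\ \beta_q\le x\}.$$

*Suppose that $\hat Q\subseteq Q$ and numbers $\delta_e\ge0$ satisfy*

$$|\hat Q\cap Q(e,i,x)|\le z(Q(e,i,x))+\delta_e\qquad\text{for all }e,i,x.\tag{1}$$

*Then a greedy algorithm finds timetables for $\hat Q$ in which at most $\lceil f(e,i)+\delta_e\rceil$ jobs use $e$ in slot $i$.*

*Proof.* Process the slots in increasing order, and within each slot process the arcs from the leaves to the root. A job $q\in\hat Q$ appears at its first node at the beginning of slot $\alpha_q$. In slot $i$, send as many jobs over $e$ as are present at its tail, up to $\lceil f(e,i)+\delta_e\rceil$. Give priority to smaller values of $\beta_q$.

Fix $x$, and call a job *urgent* if $\beta_q\le x$. Let $Y(e,i)$ be the number of urgent jobs $q\in\hat Q$ with $e\in P_q$ and $\alpha_q\le i$ that have not crossed $e$ by the end of slot $i$. Let $Z(e,i)$ be the weight of the corresponding jobs of $Q$ under the given timetables. Both are zero for $i=-1$. We prove $Y(e,i)\le Z(e,i)$ by induction in the order of processing.

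Suppose first that no urgent job is left at the tail of $e$ after slot $i$. With $e'$ ranging over the arcs entering this tail,

$$Y(e,i)=\sum_{e'}Y(e',i)\le\sum_{e'}Z(e',i)\le Z(e,i).$$

Otherwise, the priority rule has sent $\lceil f(e,i)+\delta_e\rceil$ urgent jobs over $e$ in slot $i$. By (1),

$$\begin{aligned}Y(e,i)&\le Y(e,i-1)+|\hat Q\cap Q(e,i,x)|-f(e,i)-\delta_e\\&\le Z(e,i-1)+z(Q(e,i,x))-f(e,i)\le Z(e,i).\end{aligned}$$

Since $Z(e,x)=0$ for all $e$, every urgent job has reached the root by slot $x$. As $x$ was arbitrary, all windows are respected. □

**Legs and Classes.** Now consider a tree network and choose a root. Every route consists of an upward part followed by a downward part, either of which may be empty. The *depth* of an arc is the number of edges between its upper end and the root. In each part of a route, the depths form an interval of at most $h$ integers. Splitting these intervals into maximal dyadic intervals cuts the route into at most $4\Lambda$ *legs*, where $\Lambda:=\lfloor\log_2h\rfloor+1$.

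Two legs belong to the same *class* if they have the same direction, number of arcs, and uppermost node. A route has at most one leg in each class. An arc and a leg length determine the dyadic interval of depths, and hence the uppermost node. Thus every arc is used by at most $\Lambda$ classes.

**Theorem 1.** *Suppose we are given a feasible fractional schedule with horizon $T$ in a tree network, and a power of two $K\ge2$. In time polynomial in the size of this input and in $T$, one can compute an integral schedule with horizon $T$ in which every load of every arc $e$ is at most*

$$u_e+O\big(\log^2h\,\log^2T\,\log K\,(\log K+N_e/K)\big).$$

*In particular, additional capacity $O(\log^2h\log^2T\log^2N)$ suffices.*

*Proof.* Let $Q$ be the set of pairs of a packet and one of its trajectories with positive probability $z_q$. The pairs of one packet form a group.

Consider an upward class with uppermost node $c$. Its legs form an in-tree with root $c$. Entering an arc $e$ at time $\theta$ corresponds to slot $\theta+\operatorname{dist}(\operatorname{tail}(e),c)$, where distance is measured in transit time. Every $q\in Q$ whose route has a leg in the class thus defines a job with a timetable. As its window $[\alpha_q,\beta_q]\subseteq[0,T-1]$ we take the interval from its first to its last slot.

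Any other timetable within this window starts the leg no earlier and finishes it no later. Hence the legs of a trajectory can be rescheduled independently. A downward class is treated in the same way after reversing its arcs and replacing each entry time $\theta$ on $e$ by $T-1-\theta-\tau_e$.

In each class, number the packets $0,1,2,\dots$ in depth-first order of the lower ends of their legs. The packets whose leg contains a given arc $e$ then form an interval of at most $N_e$ numbers.

The family $\mathcal S$ has one set for every choice of

- a class,
- a slot $\alpha$,
- a dyadic interval $J$ of length at most $T$, and
- a dyadic interval $J'$ of length at most $K$.

The set consists of those $q$ whose job in this class has $\alpha_q=\alpha$ and $\beta_q\in J$ and whose packet number lies in $J'$. We omit empty sets. Put $\Gamma:=\lfloor\log_2T\rfloor+1$. Every $q$ lies in at most $t:=4\Lambda\Gamma(\log_2K+1)$ sets. Let $\hat Q$ be the selection from Lemma 1.

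For $0\le x<T$, the interval $\{0,\dots,x\}$ is a disjoint union of at most $\Gamma$ intervals $J$. The numbers of the packets using $e$ in a class form a disjoint union of at most $2\log_2K+N_e/K$ intervals $J'$. Therefore (1) holds in every class with

$$\delta_e:=t\,\Gamma\,(2\log_2K+N_e/K).$$

Reschedule the selected legs of every class by Lemma 2. At any time, the fractional loads of the classes on $e$ add up to at most $u_e$. Each of the at most $\Lambda$ classes using $e$ exceeds its fractional load by at most $\delta_e+1$. The new load is thus at most $u_e+\Lambda(\delta_e+1)$, as claimed. For the last statement, choose the smallest admissible $K\ge N$. □

## 4 Trading Capacity for Time

Additional capacity $\Delta$ is significant if $u_e=1$. It is much less so once $B\gg\Delta$ consecutive time steps have been merged into one. In a tree, merging time steps and separating them again costs only a constant number of merged steps, however long the routes are.

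The upward arcs form a forest, so their transit times are differences of integer node potentials. The same holds for the downward arcs, with a second set of potentials. For an arc $e$, let $a_e$ and $b_e$ be the potentials of its tail and its head in the set belonging to its direction. Then $b_e-a_e=\tau_e$, and $b_e=a_{e'}$ if $e'$ follows $e$ in the same direction. For an integer $B\ge1$, define *condensed transit times*

$$\tau'_e:=\lfloor b_e/B\rfloor-\lfloor a_e/B\rfloor\ge0 .$$

**Lemma 3.** *A feasible fractional schedule with horizon $T$ yields a fractional schedule for the transit times $\tau'$ with horizon $\lfloor (T-1)/B\rfloor+3$ and loads at most $Bu_e$.*

*Proof.* Put $\psi(\theta,a):=\lfloor(\theta-a)/B\rfloor+\lfloor a/B\rfloor$. This function is nondecreasing in $\theta$ and satisfies

$$\lfloor\theta/B\rfloor-1\le\psi(\theta,a)\le\lfloor\theta/B\rfloor,\qquad \psi(\theta,a_e)+\tau'_e=\psi(\theta+\tau_e,b_e).$$

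Replace each entry time $\theta$ on $e$ by $\psi(\theta,a_e)+1$ if $e$ is upward, and by $\psi(\theta,a_e)+2$ if $e$ is downward.

The identity shows that the new times are consistent on consecutive arcs of the same direction. The inequalities show that they are consistent where the route turns, that they are nonnegative, and that all packets arrive by time $\lfloor (T-1)/B\rfloor+2$. On every arc, at most $B$ old times are mapped to the same new time. □

**Lemma 4.** *Let $M\ge B$ be an integer. An integral schedule for $\tau'$ with horizon $R$ and loads at most $Mu_e$ yields a feasible integral schedule for $\tau$ with horizon $M(R+3)$.*

*Proof.* If a packet enters $e$ at time $\theta'$, we say that it uses $e$ in *round* $\rho:=\theta'-\lfloor a_e/B\rfloor$. Rounds are nondecreasing along each of the two parts of a route. Cut every part into maximal subpaths of constant round.

Fix a direction and a round. The corresponding subpaths are directed paths in a forest, and arc $e$ lies on $\ell_e\le Mu_e$ of them. We color them with $0,\dots,M-1$ so that each color appears at most $u_e$ times on $e$, following Baum and Trotter [2]. Their arc-path incidence matrix $A$ is a network matrix and hence totally unimodular. The system

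$$0\le y\le1,\qquad \ell_e-(M-1)u_e\le(Ay)_e\le u_e\quad\text{for all }e$$

is solved by $y\equiv1/M$, so it has an integral solution. This solution is one color class, and we continue with $M-1$ colors.

A packet that uses $e$ in round $\rho$ with color $\gamma$ now enters $e$ at time

$$\theta:=M\rho+\gamma+\lfloor Ma_e/B\rfloor+o_e,$$

where $o_e:=0$ for upward arcs and $o_e:=2M$ for downward arcs. On a given arc, $\theta$ determines $\rho$ and $\gamma$. Hence the capacities are respected.

Along either part of a route, $M\rho+\gamma$ is nondecreasing. Moreover, $\lfloor Mb_e/B\rfloor-\lfloor Ma_e/B\rfloor\ge\tau_e$ because $M\ge B$. So the new times are consistent within each part. Finally, $0\le\lfloor Ma/B\rfloor-M\lfloor a/B\rfloor<M$ for all $a$, which gives

$$M\theta'+o_e\le\theta\qquad\text{and}\qquad\theta+\tau_e<M(\theta'+\tau'_e)+2M+o_e .$$

Thus all times are nonnegative, they are consistent where the route turns, and all packets arrive before time $M(R-1)+4M$. □

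**Theorem 2.** *Every tree network satisfies*

$$T_I\le T_f+O\big(\sqrt{T_f}\,\log h\,\log^2T_f\big).$$

*If all transit times are positive, the error term is $O(\sqrt{T_f}\log^3T_f)$. A feasible integral schedule within this bound can be computed in time polynomial in the input size, $N$, and $T_f$.*

*Proof.* Let $T:=T_f$, and note that $N_e\le u_eT$. Let $K\ge2$ be the smallest power of two with $K\ge T$.

For any $B$, Lemma 3 gives a schedule with horizon $R\le\min\{T/B+3,\,T+2\}$ that is feasible for the capacities $Bu_e$. Theorem 1 makes it integral with loads at most $(B+\Delta)u_e$, where $\Delta=\Theta(\log^2h\log^4T)$ is an integer that does not depend on $B$. Lemma 4 with $M=B+\Delta$ then yields the horizon

$$(B+\Delta)(T/B+6)=T+T\Delta/B+6B+6\Delta .$$

If $\Delta\le T$, choose $B:=\lceil\sqrt{T\Delta}\,\rceil$. The horizon is then $T+O(\sqrt{T\Delta})$.

If $\Delta>T$, apply Lemma 3 with $B=T$, so that $R=3$. Give each packet any one of its trajectories. The loads are at most $N_e\le Tu_e$, and Lemma 4 with $M=T$ yields the horizon $6T\le6\sqrt{T\Delta}$.

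For positive transit times we have $h\le T$. □

In packet routing, $T_f\le T_I\le Nn+1$, so the running time is polynomial.

**Corollary 1.** *For packet routing in tree networks, a schedule with makespan $\mathrm{OPT}+O(\sqrt{\mathrm{OPT}}\log^3\mathrm{OPT})$ can be computed in polynomial time.*

## 5 Lower Bounds for Trees

A *window instance* consists of a directed path with arcs $1,\dots,W$ and a set of jobs on subpaths, with windows contained in $[1,L]$. An *integral solution* gives every job a timetable such that each arc is used at most once in each slot. A *fractional solution* gives every job a distribution on timetables such that this holds in expectation. The instance is *full* if every arc belongs to exactly $L$ jobs.

### 5.1 Accumulating Delay

**Lemma 5.** *Given a full window instance $\mathcal I$ and an integer $g\ge1$, let*

$$T:=Lg^2+(W+1)g+2.$$

*In time polynomial in $L$, $W$, and $g$, one can construct a packet routing instance on a one-way tree with $T_f\ge Lg^2$ and the following properties.*

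*(a) If $\mathcal I$ has a fractional solution, then $T_f\le T$. If it has an integral solution, then $T_I\le T$.*

*(b) If $\mathcal I$ has no integral solution, then $T_I\ge T+g$.*

*Proof.* We first build a large window instance. Its path has $A:=(W+1)g+1$ arcs. These are *separators* $\sigma_0,\dots,\sigma_g$ and, between $\sigma_{j-1}$ and $\sigma_j$, a copy of the path of $\mathcal I$, called *section* $j$.

There are $H:=Lg^2$ slots, divided into $gL$ *periods* of $g$ slots each. The first slot of period $i$ is $p_i:=(i-1)g+1$. *Stage* $j$ consists of the periods $(j-1)L+1,\dots,jL$. There are three kinds of jobs.

1. Section $j$ carries a copy of every job of $\mathcal I$. The window $[\alpha,\beta]$ becomes $[p_{(j-1)L+\alpha},\,p_{(j-1)L+\beta}]$.
2. For every period $i$ of stage $j$ and every arc $e$ outside section $j$, there is a job on $e$ alone with window $[p_i,p_i]$.
3. There are $gL(g-1)$ *through jobs*, which use the entire path and have window $[1,H]$.

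Jobs of the first two kinds are called *local*. Every arc belongs to exactly $H$ jobs.

A fractional or integral solution of $\mathcal I$ gives a solution of the same type for the large instance. The local jobs use the slots $p_i$, and each through job uses one of the other slots on all arcs.

*Claim.* If $\mathcal I$ has no integral solution, then the large instance has none, even if the upper end of every window is increased by $g-1$.

Suppose that it has one. The enlarged window of a local job ends with the last slot of the period in which the original window ended. So each local job stays within its original range of periods.

Let $X(e,i)$ be the number of local jobs that cross $e$ in the first $i$ periods. Let $I(e,i)$ be the number of slots in these periods in which $e$ is idle. The number of through jobs that have crossed $e$ by then is $ig-X(e,i)-I(e,i)$, and it cannot increase along the path. Hence

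$$X(e,i)+I(e,i)\ \text{ is nondecreasing along the path, for every }i.\tag{2}$$

We have $X(e,i)=i$ whenever $e$ is a separator. Since $\mathcal I$ is full, we also have $X(e,i)=i$ for all arcs $e$ whenever $L$ divides $i$. For such $i$, (2) says that $I(e,i)$ is nondecreasing along the path.

We show that

$$I(\sigma_j,jL)\ge I(\sigma_{j-1},(j-1)L)+1\qquad\text{for }j=1,\dots,g.\tag{3}$$

Let $k:=I(\sigma_{j-1},(j-1)L)$ and suppose that $I(\sigma_j,jL)\le k$. Let $e$ be any arc from $\sigma_{j-1}$ to $\sigma_j$ inclusive, and let $(j-1)L\le i\le jL$. Then

$$k\le I(e,(j-1)L)\le I(e,i)\le I(e,jL)\le I(\sigma_j,jL)\le k .$$

Thus $I(e,i)=k$ throughout. By (2), $X(e,i)$ is nondecreasing from $\sigma_{j-1}$ to $\sigma_j$. It equals $i$ at both ends and therefore on the whole section.

Consequently, in each period of stage $j$, each arc of section $j$ is crossed by exactly one local job, and this job is a copy of a job of $\mathcal I$. Reading periods as slots gives an integral solution of $\mathcal I$. This contradiction proves (3).

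By (3), arc $\sigma_g$ is idle in at least $g$ of the first $H$ slots. The last of its $H$ jobs therefore uses slot $H+g$ or a later one, which lies outside its enlarged window. This proves the claim.

It remains to replace windows by pendant paths. Number the arcs of the long path $1,\dots,A$, and let slot $\theta$ on arc $a$ correspond to time $\theta+a-1$. A job on the arcs $a,\dots,b$ with window $[\alpha,\beta]$ becomes a packet whose route has three parts:

- a private path of $\alpha+a-1$ arcs leading to the tail of arc $a$,
- the arcs $a,\dots,b$, and
- a private path of $H+A-\beta-b$ arcs starting at the head of arc $b$.

The network is a one-way tree, and all capacities and transit times are 1. The earliest slot in which the packet can use arc $a$ is $\alpha$. If it uses arc $b$ in slot $\theta$ and does not wait afterwards, it arrives at time $H+A+\theta-\beta$.

Since $T=H+A+1$, schedules with horizon $T+\lambda$ correspond to solutions in which the upper ends of all windows are increased by $\lambda$. This gives (a) and (b). Finally, $T_f\ge H$ because $H$ packets use $\sigma_g$. □

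### 5.2 The Integrality Gap

**Lemma 6.** *There is a full window instance with $W=9$ and $L=14$ that has a fractional solution but no integral solution.*

*Proof.* The following slots are *open*.

| arc | open slots |
|---|---|
| $a$, for $a=1,\dots,4$ | $1,\dots,a$ and $12-a,\dots,11$ |
| $5$ | $1,2,4,6,8,9,11,13$ |
| $10-b$, for $b=1,\dots,4$ | $4,\dots,3+b$ and $15-b,\dots,14$ |

Every other slot of an arc is blocked by a job on this arc alone whose window is that slot. There are eight further jobs $(a,b)$, listed in the next table. Job $(a,b)$ uses the arcs $a,\dots,10-b$ and has window $[a,15-b]$. Each value of $a$ and each value of $b$ occurs twice, so the instance is full.

| job $(a,b)$ | (1,1) | (3,1) | (3,3) | (2,3) | (2,2) | (4,2) | (4,4) | (1,4) |
|---|---|---|---|---|---|---|---|---|
| early slot on arc 5 | 1 | 4 | 6 | 2 | 2 | 4 | 6 | 1 |
| late slot on arc 5 | 13 | 9 | 9 | 11 | 13 | 8 | 8 | 11 |

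The *early* timetable of $(a,b)$ uses slot $a$ before arc 5 and slot $3+b$ after it. The *late* timetable uses slot $12-a$ before arc 5 and slot $15-b$ after it. On arc 5 they use the slots in the table. All sixteen timetables are nondecreasing, and every open slot of every arc occurs in exactly two of them. Giving each probability $1/2$ is a fractional solution.

Now suppose that there is an integral solution. It uses every open slot. We show by induction on $k\le4$ that, on arc $k$, the two jobs with first index $a\le k$ occupy the slots $a$ and $12-a$. This is clear for $k=1$.

The two jobs starting on arc $k$ cannot use a slot below $k$, and no job can move to an earlier slot. So the slots $1,2,\dots,k-1$, in this order, must be filled by their occupants from arc $k-1$. The occupants of the slots $11,10,\dots,13-k$, in this order, cannot move either, since no later open slot is available. This leaves the slots $k$ and $12-k$ for the new jobs.

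Now reverse the path and replace slot $i$ by $15-i$. The same argument shows that, on arc 6, the two jobs with second index $b$ occupy the slots $3+b$ and $15-b$.

The four jobs in the slots $4,\dots,7$ of arc 6 must be those in the slots $1,\dots,4$ of arc 4. Call them early and the others late. Of two jobs with a common first index or a common second index, exactly one is early. Consecutive jobs in the table share an index. Hence $(3,1)$, $(2,3)$, $(4,2)$, and $(1,4)$ are either all early or all late.

If they are early, then on arc 5 job $(3,1)$ needs a slot in $[3,4]$ and job $(4,2)$ needs one in $[4,5]$. Both must use slot 4. If they are late, then job $(2,3)$ needs a slot in $[10,12]$ and job $(1,4)$ needs slot 11. Both must use slot 11. Either case is a contradiction. □

**Theorem 3.** *There are packet routing instances on one-way trees with arbitrarily large $T_f$ and $T_I\ge T_f+\sqrt{T_f}/4$.*

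*Proof.* Apply Lemma 5 to the instance from Lemma 6. For $g\ge6$ we obtain $14g^2\le T_f\le14g^2+10g+2\le16g^2$ and $T_I\ge T_f+g$. □

### 5.3 Hardness of Approximation

We use a theorem of Marx [13]. A *directed rectangle* has nodes $(a,i)$ for $0\le a\le W$ and $1\le i\le L$, all horizontal arcs $(a-1,i)\to(a,i)$, and all vertical arcs $(a,i)\to(a,i+1)$. Marx proves that it is NP-complete to decide whether given source-sink pairs in a directed rectangle can be joined by arc-disjoint paths, even for *Eulerian* instances. These are the instances in which, at every node, out-degree minus in-degree equals the number of sources minus the number of sinks.

**Theorem 4.** *Let $0<\epsilon\le1/2$ be fixed. Unless P=NP, no polynomial-time algorithm for packet routing in one-way trees guarantees makespan at most $\mathrm{OPT}+\mathrm{OPT}^{1/2-\epsilon}$.*

*Proof.* Take an Eulerian instance in a directed rectangle. We may assume that every sink is reachable from its source. For every pair with source $(a,\alpha)$ and sink $(b,\beta)$, where $a<b$, create a job on the arcs $a+1,\dots,b$ with window $[\alpha,\beta]$. Summing the Eulerian condition over all nodes with first coordinate less than $a$ shows that arc $a$ belongs to exactly $L$ jobs. So this window instance is full.

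Arc-disjoint paths clearly give an integral solution. Conversely, an integral solution determines a path for every job, and the remaining pairs are joined by vertical paths. By fullness, these paths use every horizontal arc exactly once.

Let $y_e$ be the number of paths using $e$, minus one. By the Eulerian condition, $y$ satisfies flow conservation at every node. It is supported on the vertical arcs, which form a forest. Thus $y=0$, and the paths are arc-disjoint.

Now apply Lemma 5 with $m:=L+W+3$ and $g:=m^{\lceil1/\epsilon\rceil}$. The construction has polynomial size. Since $T\le mg^2$, we have

$$T^{1/2-\epsilon}\le m^{1/2}g^{1-2\epsilon}<g .$$

For a yes-instance, $\mathrm{OPT}\le T-1$, so the algorithm would return a makespan below $T-1+g$. For a no-instance, $\mathrm{OPT}\ge T-1+g$. The algorithm would therefore decide Marx's problem. □

## 6 Networks with Uniform Path-Lengths

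The algorithm of [9] for fractional flows uses only that transit times are potential differences. For integrality this is not enough. We show this with an array of copies of the familiar crossing in which two commodities fit fractionally but not integrally. Unlike in [15], the network is acyclic and the paths are not prescribed.

**Theorem 5.** *There is a constant $c>0$ and a family of networks with uniform path-lengths, unit capacities, and unit transit times in which $T_f$ is unbounded and $T_I\ge(1+c)T_f$.*

*Proof.* Let $m\ge1$ and $D:=6m$. Take a $D\times D$ array of *crossings*. Every row has a *link* arc before each of its crossings and one after the last. A commodity with demand $m$ goes from the tail of the first link to the head of the last. The same holds for every column.

A crossing contains four arcs $x_{11},x_{12},x_{21},x_{22}$. For $k=1,2$, further arcs connect

- the incoming row link, $x_{k1}$, $x_{k2}$, and the outgoing row link, in this order, and
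- the incoming column link, $x_{1k}$, $x_{2k}$, and the outgoing column link, in this order.

All capacities are 1. The network is acyclic and its paths have $O(D)$ arcs. Choose integer potentials that strictly increase along arcs, with all sources at 0 and all sinks at the same value $\Pi=O(D)$. Transit times are the potential differences. Subdividing arcs makes them equal to 1 and changes neither $T_f$ nor $T_I$.

Every commodity can send one unit in each of the slots $0,\dots,m-1$ and split it evenly between its two straight paths in each crossing. Hence $m\le T_f\le\Pi+m=O(m)$.

Consider a feasible integral schedule with horizon $\Pi+m+g$. It uses only the slots $0,\dots,m+g-1$. Since flow cannot return to an earlier row or column of the array, every packet stays in its own row or column.

In a crossing, a row packet uses both $x_{k1}$ and $x_{k2}$ for some $k$, and a column packet uses both $x_{1l}$ and $x_{2l}$ for some $l$. These two packets share $x_{kl}$. Two packets of the same commodity share the incoming link. So, for each slot, at most one packet can go from its incoming link to its outgoing link entirely within that slot. At least $2m-(m+g)=m-g$ packets therefore increase their slot in each crossing.

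Each of the $2Dm$ packets can increase its slot at most $m+g$ times. Thus $D^2(m-g)\le2Dm(m+g)$, which gives $g\ge m/2$. Hence $T_I\ge T_f+m/2$, and the theorem follows from $T_f=O(m)$. □

For trees, Theorems 2 and 3 differ by a polylogarithmic factor. We do not know whether the gap is always $O(\sqrt{T_f})$.

## References

1. N. Bansal, L. Rohwedder, and O. Svensson. Flow time scheduling and prefix Beck–Fiala. In *Proceedings of the 54th ACM Symposium on Theory of Computing*, 2022.
2. S. Baum and L. E. Trotter. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, pages 15–23. Springer, 1978.
3. J. Beck. Balanced two-colorings of finite sets in the square I. *Combinatorica*, 1:327–335, 1981.
4. J. Beck and T. Fiala. “Integer-making” theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.
5. D. Bertsimas and D. Gamarnik. Asymptotically optimal algorithms for job shop scheduling and packet routing. *Journal of Algorithms*, 33:296–318, 1999.
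6. L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36:1600–1630, 2007.
7. L. K. Fleischer and É. Tardos. Efficient continuous-time dynamic network flow algorithms. *Operations Research Letters*, 23:71–80, 1998.
8. L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6:419–433, 1958.
9. A. Hall, S. Hippler, and M. Skutella. Multicommodity flows over time: Efficient algorithms and complexity. *Theoretical Computer Science*, 379:387–404, 2007.
10. R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2:113–129, 1987.
11. J. Könemann, O. Parekh, and D. Pritchard. Multicommodity flow in trees: Packing via covering and iterated relaxation. *Algorithmica*, 68:776–804, 2014.
12. F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14:167–186, 1994.
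13. D. Marx. Eulerian disjoint paths problem in grid graphs is NP-complete. *Discrete Applied Mathematics*, 143:336–341, 2004.
14. B. Peis, M. Skutella, and A. Wiese. Packet routing: Complexity and algorithms. In *Approximation and Online Algorithms (WAOA 2009)*, pages 217–228. Springer, 2010.
15. T. Rothvoß. A simpler proof for O(congestion + dilation) packet routing. In *Integer Programming and Combinatorial Optimization*, 2013. arXiv:1206.3718.
16. C. Scheideler. *Universal Routing Strategies for Interconnection Networks*, volume 1390 of *Lecture Notes in Computer Science*. Springer, 1998.
17. A. Srinivasan and C.-P. Teo. A constant-factor approximation algorithm for packet routing and balancing local vs. global criteria. *SIAM Journal on Computing*, 30:2051–2068, 2001.
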